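\documentclass[letterpaper]{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\claim}[2]{\smallskip\emph{Claim #1: #2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\op}{\operatorname{op}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\title{Disjunctive Answer-Set Programming with Weight Constraints:\\
Bounded Treewidth is Almost Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small treewidth does not make answer-set programs with weight constraints tractable. Pichler, R\"ummele, Szeider, and Woltran proved that consistency is NP-hard at incidence treewidth~1, and W[1]-hard in the treewidth for cardinality constraints. We show that both obstacles vanish if the bounds of the constraints may move slightly, even when rules are disjunctive. For fixed treewidth and fixed $\eps>0$, our algorithm takes $n\operatorname{polylog}n$ arithmetic operations. It either proves that there is no answer set, or returns an answer set $M$ of a program in which the bounds of each constraint have moved by at most $\eps$ times the smaller of its upper bound and its weight in~$M$. The result follows from an approximation meta-theorem for monadic second-order logic with local weight constraints on one existential and one universal block of set variables. We also prove two limits. The running time cannot be polynomial in $1/\eps$ unless P${}={}$NP. If a lower bound may move only by a fraction of itself, then polynomial time for every fixed treewidth would place NP in time $2^{n^\delta}$ for every $\delta>0$.
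\end{abstract}

\section{Introduction}

Weight constraints~\cite{NSS99} are the means by which answer-set programming (ASP) expresses costs, capacities, and quotas. Disjunction in rule heads lets it reach the second level of the polynomial hierarchy~\cite{EG95}. We study ground programs that have both features and call them \emph{disjunctive programs with weight constraints} (DPWCs).

Without weight constraints, disjunctive programs of bounded treewidth can be solved in linear time~\cite{JPW09}. Pichler, R\"ummele, Szeider, and Woltran~\cite{PRSW14} asked how much of this tractability survives when weights are added to programs without disjunction. They found two obstacles. Binary weights make consistency NP-hard at treewidth~1. Unary weights allow polynomial time for each fixed treewidth, but the problem is W[1]-hard. They also observed that the known meta-theorem for cardinality constraints~\cite{Sze11} does not apply to stable models, because the minimality condition puts constraints on quantified sets.

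Both hardness proofs rely on comparing large sums exactly. Our aim is to show that treewidth suffices as the only structural parameter once such comparisons are allowed a small error.

The usual way to exploit an error tolerance is to round the partial sums in a dynamic programming table~\cite{Lam14}. With disjunction this does not give polynomial time. To check minimality, a table entry has to record the \emph{set} of all vectors of partial sums that smaller models of the reduct can attain. After rounding there are still quasi-polynomially many such sets, and coarser rounding lets errors accumulate along the tree decomposition. We prove that these sets can be replaced by unions of constantly many polyhedra with constantly many facets. The error then stays small for every constraint, however many constraints the program has.

\paragraph{Main results of the paper.}
\begin{itemize}
\item We give an algorithm for DPWCs of size $n$ and treewidth $w$ with binary weights that takes $n(\log n)^{f(w,1/\eps)}$ arithmetic operations. This bound is fixed-parameter tractable in $w$ and $1/\eps$. The algorithm either proves inconsistency or finds an answer set $M$ of a nearby program. In that program, the bounds of a constraint have moved by at most $\eps$ times the smaller of its upper bound and its weight in $M$, and bounds up to $1/\eps$ have not moved (Theorem~\ref{thm:main}).

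\item We derive this from a meta-theorem for properties of the form ``there are sets $\bar X$ such that there are no sets $\bar Y$'' in monadic second-order logic. Every vertex may carry its own weight constraints on $\bar X$ and on $\bar Y$. A constraint on $\bar Y$ is evaluated up to an $\eps$-fraction of the weight available to it (Theorem~\ref{thm:meta}).

\item Some error has to be allowed. With disjunction, exact consistency is NP-hard at constant treewidth even for unary weights. Thus the running time cannot be polynomial in $1/\eps$ unless P${}={}$NP (Theorem~\ref{thm:np}).

\item The error of a lower bound cannot be measured against that bound alone. Under this stricter measure, weight constraints can multiply numbers, and polynomial time for every fixed treewidth would place NP in time $2^{n^\delta}$ for all $\delta>0$ (Theorem~\ref{thm:relative}).
\end{itemize}

\paragraph{Structure of the paper.}
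Section~\ref{sec:background} fixes the definitions, and Section~\ref{sec:np} treats the exact problem. Section~\ref{sec:main} states the meta-theorem and derives the result on programs. The meta-theorem is proved in Sections~\ref{sec:summaries} and~\ref{sec:dp}, which contain the structural theorem and the algorithm, respectively. Section~\ref{sec:extensions} gives extensions, and Section~\ref{sec:relative} proves hardness for the stricter error measure. Earlier work is discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\paragraph{Weight constraint programs.}
We add disjunctive heads to the programs of~\cite{PRSW14}. A DPWC $\Pi=(A,\cC,\cR)$ consists of atoms, constraints, and rules. A \emph{constraint} $c$ has a set of weight literals $(a,j)$ or $(\neg a,j)$, with $a\in A$ and a positive integer weight $j$. It also has integer bounds $0\le l(c)\le u(c)$, where $u(c)=\infty$ is allowed. For $J\subseteq I\subseteq A$ put
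\[
W(c,J,I)=\sum_{(a,j)\text{ in }c,\ a\in J}j\;+\sum_{(\neg a,j)\text{ in }c,\ a\notin I}j,
\qquad W(c,I)=W(c,I,I).
\]
The set $I$ satisfies $c$ if $l(c)\le W(c,I)\le u(c)$.

The body of a \emph{rule} is a set of constraints. Its head is either a constraint or a possibly empty disjunction of atoms. A set $I$ is a \emph{model} of $\Pi$ if it satisfies the head of every rule whose body it satisfies. A literal written in a body abbreviates a constraint of its own, with weight~1, lower bound~1, and no upper bound.

\paragraph{Stable model semantics.}
A set $J\subseteq I$ is a model of the \emph{reduct} $\Pi^I$ if the following holds for every rule all of whose body constraints satisfy $W(c,I)\le u(c)$ and $W(c,J,I)\ge l(c)$. If the head is a disjunction, then $J$ contains one of its atoms. If the head is a constraint, then $J$ contains every atom of $I$ that occurs positively in it. A model $I$ of $\Pi$ is an \emph{answer set} if no $J\subsetneq I$ is a model of $\Pi^I$. The program is \emph{consistent} if it has an answer set. Without disjunctive heads, this is the semantics of~\cite{NSS99,PRSW14}.

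\paragraph{Tree decompositions and treewidth.}
A \emph{tree decomposition} of a graph is a tree $T$ with a bag $\chi(t)$ of vertices at each node $t$. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the \emph{treewidth} is the least possible width. For a graph with $n$ vertices and fixed treewidth $w$, one can compute in linear time a rooted binary tree decomposition of width at most $3w+2$ with $O(n)$ nodes and height $O(\log n)$~\cite{Bod96,BH98}.

The treewidth of $\Pi$ is that of its \emph{incidence graph}. This graph has vertex set $A\cup\cC\cup\cR$. It joins each constraint to its atoms, and each rule to its constraints and to the atoms of its disjunctive head.

\paragraph{Approximate consistency.}
Throughout, $1/\eps$ is an integer that is at least~2. A \emph{variant} of $\Pi$ is obtained by replacing finite bounds with other nonnegative integers. If this makes $l(c)>u(c)$, then $c$ is always false.

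\begin{definition}\label{def:eps}
A set $M$ is an \emph{$\eps$-answer set} of $\Pi$ if it is an answer set of a variant in which
\begin{enumerate}
\item the bounds of each constraint $c$ have moved by at most $\eps\cdot\min\{u(c),W(c,M)\}$, and
\item no bound that is at most $1/\eps$ has moved.
\end{enumerate}
The \emph{$\eps$-consistency problem} is to output an $\eps$-answer set of $\Pi$, or to report correctly that $\Pi$ has no answer set.
\end{definition}

For example, with $\eps=1/100$ a budget of $5000$ may become $5050$, whereas a constraint saying that exactly one part is chosen stays as it is.

We write $\size\Pi$ for the size of $\Pi$. Numbers are in binary unless stated otherwise, and an arithmetic operation on input numbers counts as one step. Logarithms are to base~2, and all instances have size at least~4.

\section{NP-Hardness}\label{sec:np}

\begin{theorem}\label{thm:np}
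Consistency is NP-hard for DPWCs with unary weights and treewidth at most~$6$. Hence $\eps$-consistency for these programs cannot be solved in time polynomial in $\size\Pi$ and $1/\eps$ unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

We use the saturation technique of Eiter and Gottlob~\cite{EG95}, in a form that is needed again in Section~\ref{sec:relative}. A \emph{gadget} has \emph{choice atoms} and \emph{selection atoms}. One selection atom $e$ is its \emph{entry}. The gadget has the following components.
\begin{itemize}
\item \emph{Choice rules} have an empty body. The head is a constraint over positive choice atoms, with unit weights, lower bound $0$ or $1$, and no upper bound. Every choice atom occurs in such a rule. A set $X$ of choice atoms that satisfies these rules is \emph{admissible}.
\item \emph{Selection rules} have a possibly empty disjunction of selection atoms as head. The body consists of at least one selection atom and possibly some literals over choice atoms. A \emph{selection} for $X$ is a set $Y\ni e$ of selection atoms such that $X\cup Y$ satisfies these rules.
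\item \emph{Counters} assign nonnegative weights to the selection atoms.
\end{itemize}

Suppose that the weights are integers and that each counter has a positive integer \emph{limit}. We turn the gadget into a program with one further atom $\sat$. Replace every empty head by $\sat$. For each counter add the rule $\sat\leftarrow c$, where $c$ has the weights of the counter, its limit as lower bound, and no upper bound. Finally add the fact $e$, the rule $\leftarrow\neg\sat$, and $y\leftarrow\sat$ for every selection atom $y$.

\begin{lemma}\label{lem:sat}
This program is consistent if and only if there is an admissible $X$ such that every selection for $X$ reaches the limit of some counter.
\end{lemma}

\begin{proof}
The models are the sets $M$ consisting of an admissible $X$, all selection atoms, and $\sat$. A model $J\subseteq M$ of the reduct contains $X$ and $e$, and it equals $M$ if it contains $\sat$. So the models $J\subsetneq M$ are exactly the sets $X\cup Y$ where $Y$ is a selection that stays below all limits.
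\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\Phi$ be a CNF formula, and number the literals over its variables $1,\dots,Z$. We define a gadget $G_\Phi$. Its choice atoms are the variables of $\Phi$ and the occurrences of literals in its clauses. Each variable has a choice rule with lower bound~$0$. Each clause has a choice rule over its occurrences with lower bound~$1$. The selection atoms are $e$, an atom $y_i$ for each literal $i$, and an atom $y_o$ for each occurrence $o$. The selection rules are
\[
\textstyle\bigvee_i y_i\leftarrow e,\qquad \bigvee_o y_o\leftarrow e,\qquad
\leftarrow y_i,\,i,\qquad \leftarrow y_o,\,\neg o .
\]
Thus a selection picks at least one false literal and at least one chosen occurrence. We record two facts.
\begin{itemize}
\item[(G1)] If $\Phi$ is unsatisfiable, then every admissible $X$ has a selection $\{e,y_i,y_o\}$ in which $o$ is an occurrence of $i$.
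\item[(G2)] If $\Phi$ is satisfiable, then there is an admissible $X$ for which every selection contains some $y_i$ and some $y_o$ such that $o$ is an occurrence of a literal $i'\ne i$.
\end{itemize}
For (G2), take a satisfying assignment and choose only occurrences of true literals.

Now add two counters with limit $Z+1$. Give $y_i$ the weights $(i,Z-i)$. If $o$ is an occurrence of $i'$, give $y_o$ the weights $(Z-i',i')$. The two atoms together stay below both limits exactly if $i=i'$. By Lemma~\ref{lem:sat}, the program is consistent if and only if $\Phi$ is satisfiable.

Deleting $\sat$, the two counter constraints, and the two disjunctive rules leaves a forest. So the treewidth is at most~6. For $\eps=1/(Z+1)$ no bound may move, which gives the second statement.
\end{proof}

\section{Almost-Linear-Time Tractability}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a computable function $f$ such that the $\eps$-consistency problem for DPWCs $\Pi$ of treewidth at most $w$ can be solved in time $\size\Pi\cdot(\log\size\Pi)^{f(w,1/\eps)}$.
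\end{theorem}

Since $(\log n)^k\le g(k)\cdot n$ for a computable function $g$, this bound is fixed-parameter tractable. We obtain the theorem from a general result on monadic second-order (MSO) logic.

Let $G$ be a vertex-labeled graph. Let $\varphi(\bar X)$ and $\psi(\bar X,\bar Y)$ be MSO formulas whose free variables range over vertex sets. If $\omega$ assigns nonnegative integer weights to the neighbors of a vertex $v$, then $\omega(Z)$ denotes the total weight of the neighbors of $v$ that lie in $Z$. A \emph{test at $v$} has one of the forms
\begin{align}
v\in X_g&\;\Rightarrow\;\omega(X_i)\le b,\label{eq:t1}\\
v\in X_g&\;\Rightarrow\;\omega(X_i)\ge b,\label{eq:t2}\\
v\in Y_g&\;\Rightarrow\;\omega(X_i\cap Y_j)\le b.\label{eq:t3}
\end{align}
Each test has its own indices, its own weights $\omega$, and its own integer $b\ge0$. The left side is its \emph{guard}. Tests (\ref{eq:t1}) and (\ref{eq:t2}) are \emph{outer} tests, and tests (\ref{eq:t3}) are \emph{inner} tests.

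A tuple $\bar X$ is a \emph{solution} if it satisfies $\varphi$ and all outer tests, and no $\bar Y$ satisfies $\psi$ and all inner tests. It is an \emph{$\eps$-solution} if this holds after the right sides of (\ref{eq:t1}), (\ref{eq:t2}), and (\ref{eq:t3}) are replaced by
\[
(1+\eps)b,\qquad (1-\eps)b,\qquad b-\eps\,\omega(X_i),
\]
respectively. The \emph{cost} of $\bar X$ is $\sum_i\sum_{v\in X_i}\mathit{cost}_i(v)$ for given integers $\mathit{cost}_i(v)$.

\begin{theorem}\label{thm:meta}
Let $G$ have $n$ vertices, treewidth at most $w$, and at most $s$ tests per vertex. In time $n(\log n)^{f}$, where $f$ is computable from $w$, $s$, $\varphi$, $\psi$, and $\eps$, one can either report correctly that there is no solution, or find an $\eps$-solution that costs no more than any solution.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:meta}]
Put $k=5/\eps$ and $\eps'=1/k$. Take the incidence graph of $\Pi$ with a separate edge for each occurrence of a literal, constraint, or head atom, and subdivide all edges. The resulting graph $G$ has treewidth at most $\max\{w,2\}$. Labels record the kind of each vertex, the polarity of each literal, the distinction between heads and bodies, the weights truncated at $k+1$, and the bounds that are at most $k$ or infinite. At a constraint vertex, $\omega$ gives each of its literal vertices its weight, and all other neighbors weight~$0$.

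The variables $\bar X$ are $M,O,S,\Lo,\Hi$. The formula $\varphi$ says that $M\subseteq A$ and that $O$ is the set of literal vertices true in $M$. It says that $S,\Lo,\Hi$ partition $\cC$, and that $\Hi$ contains only constraints with finite upper bound. It also says that all rules hold in $M$ if exactly the constraints in $S$ count as true.

The variables $\bar Y$ are $J,O',Z$. The formula $\psi$ says that $J\subsetneq M$ and $Z\subseteq S$, and that $O'\subseteq O$ consists of the literal vertices counted in the sums $W(c,J,M)$. It also says that $J$ meets the head condition of the reduct for every rule whose body is contained in $S\setminus Z$.

For a constraint $c$ with bounds $l$ and $u$ we require
\begin{gather*}
c\in S\Rightarrow\omega(O)\ge l,\qquad c\in\Lo\Rightarrow\omega(O)\le l-1,\qquad c\in Z\Rightarrow\omega(O\cap O')\le l-1,\\
c\in S\Rightarrow\omega(O)\le u,\qquad c\in\Hi\Rightarrow\omega(O)\ge u+1.
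\end{gather*}
The second line is omitted if $u=\infty$. A requirement that concerns a bound at most $k$ can be expressed from the labels by quantifying over at most $k+1$ neighbors. We make those requirements part of $\varphi$ or $\psi$. The others become tests.

\claim{1}{Every answer set $M$ extends to a solution.}
Let $S$, $\Lo$, and $\Hi$ contain the constraints whose weight in $M$ is within, below, and above their bounds. Then $\varphi$ and the outer tests hold. Suppose that $J,O',Z$ satisfy $\psi$ and the inner tests. A constraint with $W(c,M)\le u(c)$ and $W(c,J,M)\ge l(c)$ lies in $S\setminus Z$. So $J$ is a model of $\Pi^M$, a contradiction.

\claim{2}{The set $M$ of an $\eps'$-solution is an $\eps$-answer set.}
We define a variant $\Pi'$. Write $W=W(c,M)$. Bounds change only in the following four cases, and in each case the changed bound exceeds $k$.
\begin{itemize}
\item If $c\in\Lo$ and $W\ge l$, put $l'=W+1$. The change is at most $\eps'(l-1)$, and $l\le\min\{u,W\}$.
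\item If $c\in\Hi$ and $W\le u$, put $u'=W-1$. The change is at most $\eps'(u+1)\le2\eps'W$.
\item If $c\in S$ and $W>u$, put $u'=W$. The change is at most $\eps'u$.
\item If $c\in S$ and $l>k$, put $l'=\max\{0,\,l-\lceil2\eps'W\rceil\}$. From $W\ge(1-\eps')l$ we get $l'\le W$ and $2\eps'W\ge1$. The change is thus at most $4\eps'W$. Since $W\le(1+\eps')u$, it is at most $5\eps'\min\{u,W\}$.
\end{itemize}
So $\Pi'$ meets the conditions of Definition~\ref{def:eps}. In $\Pi'$, the set $M$ satisfies exactly the constraints in $S$. Hence it is a model.

Suppose that $J\subsetneq M$ is a model of the reduct of $\Pi'$. Let $Z$ be the set of $c\in S$ with $W(c,J,M)<l'(c)$. Then $\psi$ holds. If $c\in Z$ and $l>k$, then $l'>0$, and therefore $\omega(O\cap O')\le l'-1\le l-1-\eps'\omega(O)$. This contradicts the definition of an $\eps'$-solution.

\smallskip
By the two claims, it suffices to apply Theorem~\ref{thm:meta} with $\eps'$ and $s=5$.
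\end{proof}

\section{Small Summaries}\label{sec:summaries}

Once $\bar X$ is fixed, the search for $\bar Y$ is a search for a run of a tree automaton with counters. In this section we show that if no such run exists, even with a little slack, then this fact has a proof built from very short statements.

\begin{definition}
A \emph{counter system} consists of a rooted binary tree $T$ with $n$ nodes, a finite set $Q$ of states, a set of counters, an integer bound $b\ge1$, and a finite set of \emph{moves} at each node. Every counter has a \emph{scope}, which is a connected set of at least two nodes. The \emph{load} is the largest number of scopes that share a node. A move at $t$ assigns a state to each edge incident with $t$, and a nonnegative integer \emph{increment} to each counter whose scope contains $t$.
\end{definition}

Let $U$ be an upper bound on $b$ and on all increments. Let $m_c(t)$ be the largest increment of counter $c$ at node $t$, or $0$ if there is none, and put $m_c(R)=\sum_{t\in R}m_c(t)$. A \emph{run} on a node set $R$ picks one move at each node of $R$ so that adjacent nodes agree on their common edge. A run on $T$ is \emph{safe} if every counter has total at most $b$. It is \emph{$\eps$-safe} if every counter $c$ has total at most $b+\eps\,m_c(T)$.

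\paragraph{Clusters.}
Let $T_t$ be the node set of the subtree rooted at $t$. A \emph{cluster} is a single node, a set $T_t$, or a set $T_t\setminus T_{t'}$ with $t'$ a proper descendant of $t$. A cluster $R$ with at least two nodes can be \emph{split} at a node $v\in R$, which in the third case must be an ancestor of $t'$. The parts of the split are $\{v\}$ and the components of $R\setminus\{v\}$. They are clusters, and there are at most four of them.

The \emph{boundary} of $R$ consists of the edges with exactly one end in $R$. A counter is \emph{open} in $R$ if its scope meets both $R$ and its complement. We write $\op(R)$ for the set of open counters. If the load is at most $s$, then $|\op(R)|\le2s$. Vectors are indexed by counters, and missing coordinates are read as zero.

\paragraph{Summaries.}
A \emph{summary} $D$ of $R$ maps each assignment $q$ of states to the boundary to a set $D(q)\subseteq\mathbb R_{\ge0}^{\op(R)}$. Inclusions between summaries are meant for every $q$.

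Suppose that $R$ is partitioned into clusters $R_i$ with summaries $D_i$. Their \emph{product} is the following summary $D$ of $R$. We have $x\in D(q)$ if there are assignments $q_i$, agreeing with each other and with $q$, and vectors $x^i\in D_i(q_i)$ such that
\begin{equation}\label{eq:product}
\textstyle\sum_i x^i_c=x_c\ \text{ for }c\in\op(R),\qquad \sum_i x^i_c\le b\ \text{ for }c\notin\op(R).
\end{equation}
Forming a product in several stages gives the same result as forming it at once.

A summary of a single node is \emph{derivable} if, for each move, $D(q)$ contains the increments of the move, where $q$ lists its states. A summary of a larger cluster is derivable if it contains the product of derivable summaries of the parts of some split.

\begin{lemma}[Soundness]\label{lem:sound}
If the empty summary of $T$ is derivable, then there is no safe run.
\end{lemma}

\begin{proof}
Fix a safe run. By induction on the derivation, every derivable summary $D$ of a cluster $R$ has the following property: $D(q)$ contains the totals of the open counters on $R$, where $q$ lists the states of the run on the boundary.
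\end{proof}

A summary is \emph{$N$-small} if each $D(q)$ is defined by a formula with at most $N$ symbols, built from linear inequalities with $\wedge$, $\vee$, and $\exists$. Each numerical constant counts as one symbol. It must be $0$, $b$, or a number between $(nU)^{-N}$ and $(nU)^N$ with at most $N+\log\log n$ significant binary digits. For fixed $N$, only $O(\log^2(nU))$ constants are available.

\begin{theorem}[Completeness]\label{thm:complete}
Given $d$, $s$, and $\eps$, one can compute $N$ with the following property. If a counter system with at most $d$ states and load at most $s$ has no $\eps$-safe run, then the empty summary of $T$ has a derivation in which all summaries are $N$-small.
\end{theorem}

\begin{proof}
Assume $s\ge1$. Put $r=2s$, $\eta=\eps/(3r+4)$, and $L=\lceil\log n\rceil$. Put $\theta=\eta/(2L)$ and $p=\lceil\log(2/\theta)\rceil$. Rounding a number to $p$ significant digits changes it by a factor between $1-\theta$ and $1+\theta$. In this proof, a \emph{constant} bound is one computable from $d$, $s$, and $\eps$.

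\medskip\noindent\textbf{Step 1: a hierarchy of clusters.}
Given nonnegative node weights, at most two rounds of splits break a cluster $R$ into parts that are single nodes or have at most half its weight. To see this, assume that the weight is positive. Split at a lowest permitted node $v$ such that $T_v\cap R$ has more than half the weight. If $R=T_t$, we are done. If $R=T_t\setminus T_{t'}$, then only a full subtree below $v$ can still be too heavy, and one more split deals with it.

Apply this once to the number of nodes, and $\lceil\log(r/\eta)\rceil$ times to $m_c$ for each $c\in\op(R)$. After a constant number of rounds, every part $R'$ with at least two nodes satisfies
\begin{equation}\label{eq:decay}
|R'|\le|R|/2\qquad\text{and}\qquad m_c(R')\le(\eta/r)\,m_c(R)\quad\text{for all }c\in\op(R).
\end{equation}
Call the parts the \emph{children} of $R$. Starting from $T$, we obtain a hierarchy $\cH$ of depth at most $L$ whose leaves are the single nodes. Each cluster has a constant number of children.

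The \emph{home} of a counter is the smallest cluster of $\cH$ that contains its scope. Order the counters by increasing depth of their homes, breaking ties arbitrarily, and regard each $\op(R)$ as a list in this order. Let $R'$ be a child of $R$. If $|R'|\ge2$, let $I(R')$ be the longest common prefix of $\op(R)$ and $\op(R')$. If $|R'|=1$, let $I(R')$ be empty. The counters in $I(R')$ are \emph{inherited}. Those in $J(R')=\op(R')\setminus I(R')$ are \emph{fresh}. For $T$, both lists are empty. A counter with home $R$ is fresh in every child of $R$ that its scope meets.

We shall approximate a counter coarsely only where it is fresh. The first claim limits the resulting error.

\claim{1}{For each counter $c$, every node lies in at most $r+1$ clusters of $\cH$ in which $c$ is fresh.}
Let $R'$ be a child of $R$ with $|R'|\ge2$, and let $c$ be open in both. The home of $c$ is a proper ancestor of $R$. The same then holds for every predecessor of $c$ in $\op(R')$, so these predecessors are open in $R$. Thus the set of predecessors of $c$ can only shrink as we descend. If it does not shrink, then $c$ is inherited. So $c$ is fresh once when it first becomes open, at most $r-1$ times when it loses a predecessor, and once at the leaf.

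\medskip\noindent\textbf{Step 2: approximate tables.}
A \emph{type} of $R\in\cH$ is a pair $(q,\beta)$. Here $q$ assigns states to the boundary, and $\beta$ assigns to each $c\in J(R)$ one of the \emph{grid values} $0,\eta m_c(R),2\eta m_c(R),\dots,m_c(R)$. We define finite sets $A_R(q,\beta)$ of vectors indexed by $I(R)$. They serve only for the analysis.

If $R$ is a single node, then $A_R(q,\beta)$ contains the empty vector if some move with states $q$ has increments at most $\beta+3\eta m(R)$. Otherwise it is empty.

Now let $R$ have children $R_1,\dots,R_k$, and write $I=I(R)$ and $J=J(R)$. A \emph{configuration} $\gamma$ chooses types $(q_i,\beta^i)$ of the children such that the $q_i$ agree, all sets $A_{R_i}(q_i,\beta^i)$ are nonempty, and
\[
\textstyle\sum_i\beta^i_c\le(1+\eta)b\qquad\text{for every counter $c$ with home $R$}.
\]
It induces an assignment to the boundary of $R$. Let $B_i(\gamma)$ consist of the vectors $(y,\beta^i)$ with $y\in A_{R_i}(q_i,\beta^i)$, restricted to $\op(R)$. Let $B(\gamma)$ be the Minkowski sum $B_1(\gamma)+\dots+B_k(\gamma)$. Put
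\[
A_R(q,\beta)=\{\,y_I : \gamma\text{ induces }q,\ y\in B(\gamma),\ y_c\le\beta_c+3\eta m_c(R)\text{ for all }c\in J\,\}.
\]
By induction, $0\le y_c\le m_c(R_i)$ for $y\in B_i(\gamma)$. Hence $0\le y_c\le m_c(R)$ for $y\in B(\gamma)$.

\claim{2}{The set $A_T$ is empty.}
Let $e_c(R)$ be the sum of $3\eta m_c(R')$ over all $R'\subseteq R$ in $\cH$ in which $c$ is fresh. For every $y\in A_R(q,\beta)$ there is a run on $R$ with boundary states $q$ in which
\begin{itemize}
\item each $c\in\op(R)$ has total at most $(y,\beta)_c+e_c(R)$, and
\item each $c$ with scope inside $R$ has total at most $(1+\eta)b+e_c(R)$.
\end{itemize}
For single nodes this is the definition. For other clusters, combine the runs given by induction for the summands of the vector in $B(\gamma)$. A fresh counter gains the error $3\eta m_c(R)$, and a counter with home $R$ is bounded by the condition on $\gamma$.

By Claim~1, $e_c(T)\le3(r+1)\eta m_c(T)$. If $m_c(T)\le b$, then $c$ never exceeds $b$. Otherwise $\eta b+e_c(T)\le\eps m_c(T)$. So an element of $A_T$ would give an $\eps$-safe run.

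\medskip\noindent\textbf{Step 3: one inequality suffices for each objective.}
For a finite nonempty set $B$, write $\min\kappa B$ for the least value of $\kappa\cdot y$ with $y\in B$. The \emph{cell} of a vector $x\in\mathbb R_{\ge0}^{\op(R)}$ is the vector $\beta$ in which $\beta_c$, for $c\in J$, is the largest grid value not exceeding $x_c$. Let $\ell=O(\log(nU/\eta))$ bound both $p$ and the encoding length of every multiple of $\eta$ between $-2nU$ and $2nU$.

\claim{3}{Let $\gamma$ be a configuration of $R$ inducing $q$, let $(q,\beta)$ be a type, and let $\lambda\ge0$ be a rational vector indexed by $I$. There is a vector $\kappa\ge0$ indexed by $\op(R)$, with $\kappa_I\in\{\lambda,0\}$, such that for every $x$ with cell $\beta$,
\[
\kappa\cdot x\ge\min\kappa B(\gamma)\quad\Longrightarrow\quad A_R(q,\beta)\ne\emptyset\ \text{ and }\ \lambda\cdot x_I\ge\min\lambda A_R(q,\beta).
\]
The entries of $\kappa_J$ have at most $p$ significant digits. If the entries of $\lambda$ have encoding length at most $\sigma$, where $\sigma\ge\ell$, then those of $\kappa$ have encoding length at most $C\sigma$, where $C\ge1$ depends only on $r$.}

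Write $B=B(\gamma)$ and $m_c=m_c(R)$. Let $J'=\{c\in J:\beta_c<m_c\}$, and put $z_c=\beta_c+2\eta m_c$ for $c\in J'$. For $c\in J\setminus J'$, all $y\in B$ satisfy $y_c\le\beta_c$. For $c\in J'$, a vector $x$ with cell $\beta$ has $x_c\le\beta_c+\eta m_c\le m_c$. Therefore
\begin{equation}\label{eq:cell}
(1+\eta)\,x_{J'}\le z .
\end{equation}
Consider the linear program that minimizes $\lambda\cdot y_I$ over the points $y$ in the convex hull of $B$ with $y_{J'}\le z$.

Suppose first that it is feasible, with optimum $v^*$. Write $y$ as a sum of convex combinations, one for each $B_i(\gamma)$, and take their coefficients as variables. Besides nonnegativity there are $k$ equations and at most $r$ inequalities. An optimal vertex therefore has at most $k+r$ nonzero variables. So at most $r$ of the combinations involve more than one point. These belong to children with at least two nodes, because $|B_i(\gamma)|=1$ for a single node.

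Replace each such combination by a point of $B_i(\gamma)$ with least objective value. The objective does not increase. By (\ref{eq:decay}), coordinate $c$ grows by at most $\eta m_c$ in total. We obtain $y\in B$ with $\lambda\cdot y_I\le v^*$ and $y_c\le\beta_c+3\eta m_c$ for all $c\in J$. Hence $A_R(q,\beta)$ is nonempty, and $v=\min\lambda A_R(q,\beta)$ is at most $v^*$. By duality there is $\mu\ge0$ with
\begin{equation}\label{eq:dual}
\lambda\cdot y_I+\mu\cdot(y_{J'}-z)\ge v\qquad\text{for all }y\in B.
\end{equation}
If the linear program is infeasible, Farkas' lemma gives instead $\mu\ge0$ with
\begin{equation}\label{eq:farkas}
\mu\cdot(y_{J'}-z)\ge1\qquad\text{for all }y\in B.
\end{equation}

In both cases $\mu$ solves a system in at most $r$ unknowns in which each inequality has encoding length $O(r\sigma)$. Such a system has a solution of encoding length $O(r^3\sigma)$, regardless of the number of inequalities~\cite[Theorem~10.2]{Sch86}. Take such a solution and round its entries up to $p$ significant digits. This gives $\mu'$ with $\mu\le\mu'\le(1+\eta)\mu$. By (\ref{eq:cell}), every $x$ with cell $\beta$ has $\mu'\cdot x_{J'}\le\mu\cdot z$.

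In the feasible case put $\kappa=(\lambda,\mu')$. Then $\min\kappa B\ge v+\mu\cdot z$ by (\ref{eq:dual}), so $\kappa\cdot x\ge\min\kappa B$ implies $\lambda\cdot x_I\ge v$. In the infeasible case put $\kappa=(0,\mu')$. Then $\min\kappa B>\mu\cdot z\ge\kappa\cdot x$ by (\ref{eq:farkas}), so the implication holds vacuously.

\medskip\noindent\textbf{Step 4: summaries with few inequalities.}
We define, from the top down, a set $\Lambda_R$ of vectors indexed by $I(R)$. The set $\Lambda_T$ contains the empty vector. For $R$ with children, let $\Lambda_R^+$ contain the zero vector and one vector $\kappa$ from Claim~3 for each $\gamma$, $\beta$, and $\lambda\in\Lambda_R$. For a child $R'$, let $\Lambda_{R'}$ consist of the restrictions of these vectors to $I(R')$. Every $\Lambda_R$ contains the zero vector. Let $\Gamma\ge1$ be a constant bound on the number of pairs $(\gamma,\beta)$ of a cluster.

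\claim{4}{For each $j\le|\op(R)|$, the vectors of $\Lambda_R^+$ have at most $(\Gamma+1)^j$ distinct prefixes of length $j$. The entries of these prefixes have encoding length at most $C^j\ell$.}
We argue from the top down. Let $i=|I(R)|$. The list $I(R)$ is a prefix of the parent's list, so the statement holds for $\Lambda_R$ and all $j\le i$. Every vector of $\Lambda_R^+$ has its prefix of length $i$ in $\Lambda_R$. This settles the case $j\le i$. For $j>i$, use $|\Lambda_R^+|\le\Gamma|\Lambda_R|+1\le(\Gamma+1)^{i+1}$ and the length bound $C^{i+1}\ell$ from Claim~3.

\smallskip
Define the summary $D_R^*$ by
\[
D_R^*(q)=\bigcup_{\beta\,:\,A_R(q,\beta)\ne\emptyset}
\bigl\{\,x\ge0 : x_{J(R)}\ge\beta,\ \ \lambda\cdot x_{I(R)}\ge\min\lambda A_R(q,\beta)\text{ for all }\lambda\in\Lambda_R\,\bigr\}.
\]
By Claim~4, this is a union of constantly many polyhedra with constantly many inequalities each. By Claim~2, $D_T^*$ is empty. For a single node, $D_R^*$ contains the increments of each move, as one sees by taking their cell for $\beta$.

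\claim{5}{$D_R^*$ contains the product of the summaries $D_{R_i}^*$ of its children, even if $b$ is replaced by $(1+\eta)b$ in \textup{(\ref{eq:product})}.}
Let $x$ lie in this product at $q$. Let $x^i\in D^*_{R_i}(q_i)$ be witnesses, with $x^i$ in the polyhedron for $\beta^i$. A counter with home $R$ satisfies $\sum_i\beta_c^i\le\sum_ix^i_c\le(1+\eta)b$. So the types $(q_i,\beta^i)$ form a configuration $\gamma$.

Let $\kappa\in\Lambda_R^+$. Its restriction to $I(R_i)$ lies in $\Lambda_{R_i}$, and $x^i\ge\beta^i$ on $J(R_i)$. Hence $\kappa\cdot x^i\ge\min\kappa B_i(\gamma)$. Summing over $i$ gives $\kappa\cdot x\ge\min\kappa B(\gamma)$. Now let $\beta$ be the cell of $x$ and apply Claim~3 to each $\lambda\in\Lambda_R$. This shows that $x$ lies in the polyhedron of $D_R^*(q)$ for $\beta$.

\medskip\noindent\textbf{Step 5: rounding the right-hand sides.}
For $R$ at depth $j$ of $\cH$, put $\alpha_R=(1-\theta)^{L-j}$. Then $1/(1+\eta)\le\alpha_R\le1$. Obtain $D_R$ from $D_R^*$ by multiplying every right-hand side by $\alpha_R$ and rounding it down to $p$ significant digits. Then
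\[
\alpha_RD_R^*\subseteq D_R\subseteq(1-\theta)\alpha_RD_R^* .
\]
In particular, $D_{R_i}\subseteq\alpha_RD_{R_i}^*$ for each child $R_i$ of $R$. Since $b/\alpha_R\le(1+\eta)b$, Claim~5 shows that the product of the $D_{R_i}$ is contained in $\alpha_RD_R^*$, and hence in $D_R$. For a single node we have $D_R\supseteq D_R^*$, because $D_R^*$ is upward closed. Finally, $D_T$ is empty.

To obtain a derivation, undo the rounds of splits between $R$ and its children, and take the exact product at each intermediate cluster. Each product is defined from at most four earlier summaries by a formula of constant size whose only new numerical constant is $b$. The number of rounds is constant, so all formulas have constant size. By Claim~4, the nonzero coefficients and right-hand sides lie between $2^{-O(C^r\ell)}$ and $2^{O(C^r\ell)}$. Apart from $b$, they have at most $p$ significant digits. So all summaries are $N$-small for a suitable constant $N$.
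\end{proof}

\section{Dynamic Programming Algorithm}\label{sec:dp}

The hierarchy and the summaries of Theorem~\ref{thm:complete} depend on $\bar X$, which is not known in advance. The algorithm therefore searches for $\bar X$ and a derivation together.

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
In this proof, constants and the exponents of polylogarithmic terms are computable from $w$, $s$, $\varphi$, $\psi$, and $\eps$.

\medskip\noindent\textbf{Scaling the weights.}
Delete the tests of form (\ref{eq:t2}) with $b=0$. In the other tests, replace $b=0$ by $b=1/2$. This preserves the solutions, and every $\eps$-solution of the new instance is one of the old instance. Put $K=4n/\eps$. For each test define $\hat\omega(z)=\min\{2K,\lfloor K\omega(z)/b\rfloor\}$. For every vertex set $Z$,
\begin{equation}\label{eq:scale}
\hat\omega(Z)\le K\omega(Z)/b,\qquad\text{and}\qquad
K\omega(Z)/b\le\hat\omega(Z)+\eps K/4\ \text{ if }\hat\omega(Z)<2K .
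\end{equation}

\medskip\noindent\textbf{Automata.}
Compute a rooted binary tree decomposition $(T,\chi)$ of width at most $3w+2$ with $O(n)$ nodes and height $h=O(\log n)$. By inserting a copy of each node above it, we may assume that every vertex lies in at least two bags. Assign each edge of $G$ to one bag that contains it. The scope of a test at $v$ is the set of nodes whose bags contain $v$. The weight of a neighbor $z$ is counted at the node assigned to the edge $vz$.

Encode a tuple of vertex sets by its \emph{traces}, that is, its intersections with the bags. By the standard proof of Courcelle's theorem~\cite{Cou90,FG06}, there are tree automata with constantly many states that accept exactly the encodings of the tuples satisfying $\varphi$ and $\psi$, respectively.

\medskip\noindent\textbf{Outer tests.}
We treat these by rounding, as in~\cite{Lam14}. Extend the automaton for $\varphi$ so that it adds up $\hat\omega(X_i)$ along the scope of each outer test. At every node it rounds the partial sum down to $\lceil\log(8(h+1)/\eps)\rceil$ significant digits. The final value $\tilde x$ then lies between $(1-\eps/4)\hat\omega(X_i)$ and $\hat\omega(X_i)$. If the guard holds, the automaton requires $\tilde x\le K$ for a test (\ref{eq:t1}), and $\tilde x\ge(1-\eps/2)K$ for a test (\ref{eq:t2}).

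This \emph{outer automaton} has polylogarithmically many transitions at each node. By (\ref{eq:scale}), it accepts every $\bar X$ that satisfies $\varphi$ and the outer tests. Conversely, every accepted $\bar X$ satisfies $\varphi$ and the outer tests with right sides $(1\pm\eps)b$.

\medskip\noindent\textbf{Inner tests.}
For each $\bar X$ we define a counter system $\cS(\bar X)$ on $T$, with bound $K/\eps$ and one counter for each inner test. A move at $t$ consists of a trace of $\bar Y$ and a matching transition of the automaton for $\psi$, which must accept if $t$ is the root. If the guard of a test holds, each neighbor $z\in X_i$ adds $\hat\omega(z)$ to its counter, and a further $\hat\omega(z)/\eps$ if $z\in Y_j$. Otherwise nothing is added.

The number of states and the load are constant, and the increments are polynomial in $n$. The moves at $t$ depend only on the trace of $\bar X$ at $t$.

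\claim{1}{If $\bar Y$ satisfies $\psi$ and the inner tests with right sides $b-\eps\omega(X_i)$, then $\cS(\bar X)$ has a safe run.}
For each test whose guard holds, (\ref{eq:scale}) gives $\hat\omega(X_i\cap Y_j)+\eps\hat\omega(X_i)\le K$. This says that its counter is at most $K/\eps$.

\claim{2}{If $\cS(\bar X)$ has an $(\eps/4)$-safe run, then some $\bar Y$ satisfies $\psi$ and the original inner tests.}
Take the tuple $\bar Y$ of the run and a test whose guard holds. Its counter $c$ has $m_c(T)\le2\hat\omega(X_i)/\eps$. So $\hat\omega(X_i\cap Y_j)+(\eps/2)\hat\omega(X_i)\le K$. It follows that $\hat\omega(X_i\cap Y_j)\le K/(1+\eps/2)\le(1-\eps/4)K$. Now (\ref{eq:scale}) gives $\omega(X_i\cap Y_j)\le b$.

\medskip\noindent\textbf{The tables.}
Take $N$ from Theorem~\ref{thm:complete} for precision $\eps/4$. An \emph{entry} for a cluster $R$ consists of states of the outer automaton on the boundary of $R$ and an $N$-small summary $D$ of $R$. Consider the partial runs of the outer automaton on $R$ that have these boundary states, and whose traces make $D$ derivable with $N$-small summaries. For each entry we store the least cost of such a run, if one exists. The cost of a vertex is charged to the highest bag containing it.

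We process all clusters in order of size. For a single node, we try all outer transitions and all $N$-small summaries. For a larger cluster, we try all splits, all choices of entries for the parts whose outer states agree, and all $N$-small summaries $D$. We check whether $D$ contains the product, and we add the costs. The check is a sentence of constant size in linear real arithmetic, whose numbers have $O(\log n)$ bits. Fourier--Motzkin elimination decides it in polylogarithmic time. These two cases follow the definition of derivability, so the tables are correct by induction.

If the empty summary is obtained for $T$, we trace back a cheapest run and output its tuple $\bar X$. By Lemma~\ref{lem:sound} and Claim~1, it is an $\eps$-solution. Otherwise we report that there is no solution. By Claim~2 and Theorem~\ref{thm:complete}, every solution yields the empty summary for $T$. This proves both the correctness of the report and the bound on the cost.

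A cluster and a split are specified by one node and at most two of its ancestors. So there are $O(nh^2)$ such pairs. Each cluster has polylogarithmically many entries, and the time bound follows.
\end{proof}

\section{Extensions}\label{sec:extensions}

\paragraph{Optimization and reasoning.}
Suppose that the atoms have integer costs. The proof of Theorem~\ref{thm:main} then yields an $\eps$-answer set that costs no more than any answer set of $\Pi$. We may also add $a\in M$ to $\varphi$. The algorithm then finds an $\eps$-answer set containing the atom $a$, or proves that no answer set contains it. Adding $a\notin M$ gives the corresponding result for skeptical reasoning.

\paragraph{Non-monotone aggregates.}
Consider rules with disjunctive heads whose bodies contain constraints and negated constraints. In the semantics of Faber, Pfeifer, and Leone~\cite{FPL11}, $M$ is an \emph{FLP answer set} if it is a minimal model of the rules whose bodies $M$ satisfies. Here a subset $J$ evaluates a constraint by $W(c,J)$. This covers recursive sums with negative weights, since a negative weight can be removed by complementing its literal and shifting the bounds. Let $\overline W(c)$ be the sum of all weights of $c$. In this paragraph, bounds may be arbitrary integers.

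\begin{theorem}
For such programs one can, within a time bound of the form in Theorem~\ref{thm:main}, either report correctly that there is no FLP answer set, or find an FLP answer set of a program in which the bounds of each constraint $c$ have moved by at most $\eps\overline W(c)$.
\end{theorem}

\begin{proof}
We modify the proof of Theorem~\ref{thm:main}. The formulas evaluate exactly the constraints with $\overline W\le k$, and also those with $l>\overline W$ or $u<0$, which are always false. For the others, we may take $l\ge0$ and treat $u\ge\overline W$ as $u=\infty$. A bound that is vacuous in this way needs no test and is not moved. The outer comparisons are as before.

The set $Z$ now contains constraints that are claimed to have different truth values in $M$ and $J$. The formula $\psi$ says that $J\subsetneq M$ meets the head of every rule whose body is true according to $S$ and mentions no constraint of $Z$. For $c\in Z\cap S$ we require $W(c,J)\le l-1$ or $W(c,J)\ge u+1$, and a further set variable chooses between the two. For $c\in Z\setminus S$ we require $l\le W(c,J)\le u$. A lower bound on $W(c,J)$ is an upper bound on the weight of the literals false in $J$. So all these requirements are inner tests, with $X_i$ the set of all vertices. As before, every FLP answer set extends to a solution.

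Given an $\eps'$-solution, put $\Delta=\lceil\eps'\overline W\rceil\le\eps\overline W$ for each constraint that is not evaluated exactly. Use the bounds $l-\Delta$ and $u+\Delta$ if $c\in S$, and the bounds $l+\Delta$ and $u-\Delta$ otherwise. Then $M$ satisfies exactly the constraints in $S$. If $J$ changes the truth value of $c$ in the new program, then it passes the corresponding inner tests with margin $\Delta\ge\eps'\overline W$. So a smaller model would contradict the definition of an $\eps'$-solution.
\end{proof}

\section{Hardness of Relative Approximation}\label{sec:relative}

Theorem~\ref{thm:main} moves an upper bound by at most an $\eps$-fraction of itself. It may move a lower bound by more than such a fraction, if the constraint is satisfied with a large surplus. We now show that this is unlikely to be avoidable. The \emph{relative consistency problem} is to output an answer set of a variant in which every bound $b$ has moved by at most $b/4$, or to report correctly that $\Pi$ has no answer set.

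\begin{theorem}\label{thm:relative}
For every $\delta>0$ there is a $w$ with the following property. Suppose that the relative consistency problem can be solved in polynomial time for DPWCs with unary weights and treewidth at most $w$. Then satisfiability of CNF formulas $\Phi$ with $\nu$ variables can be decided in time $2^{O(\nu^\delta)}\size\Phi^{O(1)}$.
\end{theorem}

We use the gadgets of Section~\ref{sec:np} with rational weights. Each counter is now designated as \emph{closed} or \emph{open}. A selection is \emph{tight} if it gives every closed counter weight at most~$1$. It is \emph{loose} if it gives every closed counter weight at most~$2$. Its \emph{value} is the vector of the weights of the open counters.

Define weighted geometric means by $L_1(x_1)=x_1$ and
\[
L_k(x_1,\dots,x_k)=\sqrt{L_{k-1}(x_1,\dots,x_{k-1})\cdot x_k}.
\]
They are monotone, concave, and homogeneous of degree one. Hence $L_k(x+x')\ge L_k(x)+L_k(x')$. The next lemma removes the last open counter and multiplies the others by it.

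\begin{lemma}\label{lem:multiply}
Let $G$ be a gadget with $k\ge2$ open counters, let $Z\ge1$, and let $H\ge2$ be a power of two. One can construct a gadget $G'$ with $k-1$ open counters, larger by a factor $(Z+1)^{O(H\log H)}$, such that the following statements hold.
\begin{enumerate}
\item Let $(y^i,2^{-g_i})$ for $1\le i\le Z$ be vectors with $g_i\in\{0,\dots,H-1\}$. Suppose that every admissible set of $G$ has a tight selection with one of these values. Then every admissible set of $G'$ has a tight selection with one of the values $2^{-g_i}y^i$.
\item Suppose that, for some admissible set of $G$, the value of every loose selection has $L_k\ge\theta$. Then, for some admissible set of $G'$, the value of every loose selection has $L_{k-1}\ge\theta^2/(2H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{amplifier} for $G$ is a complete $(Z+1)$-ary tree of height $H$ with a copy of $G$ at each leaf. Corresponding open counters of the copies are merged. Each node $v$ has an atom $e_v$, which at a leaf is the entry of the copy. For an inner node $v$ with children $u$, we add the rules
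\[
\textstyle\bigvee_up_u\leftarrow e_v,\qquad\bigvee_up'_u\leftarrow e_v,\qquad
e_u\leftarrow p_u,\qquad e_u\leftarrow p'_u,\qquad\leftarrow p_u,p'_u .
\]
Selecting $e_v$ forces two different children. So at height $g$ it enters at least $2^g$ copies. If the leaves are colored with $Z$ colors, then the pigeonhole principle, applied from the leaves upward, gives a complete binary subtree of height $H$ whose leaves all have one color.

A \emph{block} is an amplifier for $G$ in which the merged $k$-th counter is closed and a new $k$-th open counter is introduced. For each node $v$ of height $g$ it has two further atoms $f_v$ and $d_v$. Their weights in the new counter are the full price $2^{H-2g}$ and the discount price $2^{-H-2g}$, respectively. The block has a new entry $e$ and the rules
\[
\textstyle\bigvee_v(f_v\vee d_v)\leftarrow e,\qquad e_v\leftarrow f_v,\qquad e_v\leftarrow d_v .
\]

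One \emph{step} replaces $G$ by an amplifier for its block. Let $m$ be the root atom of this outer amplifier. We add $m\leftarrow d_v$ for every atom $d_v$ of these blocks. We also add a new entry, with a disjunctive rule that requires the entry of at least one block. Thus a selection must enter some block, and it must enter $2^H$ blocks if it uses a discount.

\claim{1}{A step turns the guaranteed tight values $(y^i,2^{-g_i})$ into $(2^{H+g_i'-g_i}y^i,\,2^{-g_i'})$, where $g_i'=2g_i\bmod H$.}
Fix an admissible set. Color each copy of $G$ with an index $i$ for which it has a tight selection. Color each block with the color of a monochromatic binary subtree. A block of color $i$ can select a node of height $g=g_i$ in that subtree and enter exactly $2^g$ copies. Its closed counter then has weight~$1$, and its first $k-1$ counters have weights $2^gy^i$.

The outer amplifier has a binary subtree with $2^H$ blocks of one color $i$. If $g\ge H/2$, enter one of them at full price. The value is $(2^gy^i,2^{H-2g})$. If $g<H/2$, select $m$ and enter all of them at the discount price. The value is $(2^{H+g}y^i,2^{-2g})$. Both values have the stated form.

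\claim{2}{A step turns a lower bound $\theta^2$ on $L_k^2$ for loose selections into the lower bound $2^{H-1}\theta^2$.}
Use the given admissible set in every copy. Suppose that a loose selection contains $f_v$ or $d_v$ in some block, where $v$ has height $g$. It enters at least $2^g$ copies there, and the closed counter of the block has weight at most~$2$. By superadditivity, the first $k-1$ counters of the block have $L_{k-1}\ge2^{2g}\theta^2/2$. So the block has $L_k^2\ge2^{H-1}\theta^2$ at full price, and $L_k^2\ge2^{-H-1}\theta^2$ at the discount price.

If some block pays full price, the claim follows by monotonicity. Otherwise a discount is used, so at least $2^H$ blocks are entered. Superadditivity then gives $L_k^2\ge2^{2H}\cdot2^{-H-1}\theta^2$.

\smallskip
To obtain $G'$, perform $\log H$ steps, close the $k$-th counter, and divide the weights of the other open counters by $2^{H\log H}$. After these steps every $g_i$ has become~$0$, so the counter just closed has weight~$1$. The factors in Claim~1 multiply to $2^{H\log H-g_i}$. This proves the first statement. Claim~2 gives $L_k^2\ge2^{H\log H}\theta^2/H$ before the counter is closed. In a loose selection that counter has weight at most~$2$, and the second statement follows.
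\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Fix $k\ge2$ with $1/(k-1)<\delta$. Put $Z=2\nu$ and $K=\lceil Z^{1/(k-1)}\rceil$. Let $H$ be the least power of two with $H>8^kK\log(4H)$. Then $H=O(K\log K)$. Put $\Delta=2^{k-1}\log(4H)$.

Give the $Z$ literals distinct digit vectors $(a_2,\dots,a_k)\in\{0,\dots,K-1\}^{k-1}$. For a literal $i$ with these digits, define $u^i$ by
\[
u_j^i=2^{-\Delta a_j}\quad(2\le j\le k),\qquad
u_1^i=2^{-\Delta(2^kK-\sum_{j\ge2}2^{j-2}a_j)} .
\]
Since $L_k(x)^{2^{k-1}}=x_1\prod_{j\ge2}x_j^{2^{j-2}}$, the number $\lambda=L_k(u^i)$ does not depend on $i$. Equip $G_\Phi$ with $k$ open counters. Give the weights $u^i/2$ to $y_i$, and to $y_o$ for every occurrence $o$ of $i$.

If $\Phi$ is unsatisfiable, then by (G1) every admissible set has a selection with one of the values $u^i$. Suppose that $\Phi$ is satisfiable. For $i\ne i'$, the vectors $u^i$ and $u^{i'}$ are distinct, consist of powers of $2^\Delta$, and have the same mean. So $u_j^{i'}\ge2^\Delta u_j^i$ for some $j$. Every exponent in $L_k$ is at least $2^{1-k}$. Hence, for the admissible set of (G2), every selection has
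\[
L_k\ \ge\ \tfrac12\cdot2^{\Delta/2^{k-1}}\lambda\ =\ 2H\lambda .
\]

Apply Lemma~\ref{lem:multiply} $k-1$ times. The entries of the guaranteed tight values always have the form $2^{-g}$ with an integer $g\ge0$. Initially $g\le2^k\Delta K$, and the maximum at most doubles with each application. So $g<H$ throughout. Each application replaces $\lambda$ by $\lambda^2$, and the lower bound $2H\lambda$ by $(2H\lambda)^2/(2H)=2H\lambda^2$. At the end, divide the weights of the last open counter by the final value of $\lambda$, and close it. If $\Phi$ is unsatisfiable, every admissible set now has a tight selection. If $\Phi$ is satisfiable, some admissible set has no loose selection.

All nonzero weights are powers of two with exponents of absolute value $O(H\log H)$. Multiply them by a power of two $B\ge2$ of the same order that makes them integers. Give every counter the limit $3B/2$, and form the program $\Pi$ of Lemma~\ref{lem:sat}.

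\claim{1}{A solution of the relative consistency problem for $\Pi$ decides $\Phi$.}
If $\Phi$ is satisfiable, then $\Pi$ is consistent, because a selection below all limits is loose. Suppose that $\Phi$ is unsatisfiable. In every permitted variant the limits are at least $9B/8$, and the other bounds, being $0$ or $1$, are unchanged. Tight selections stay below these limits. So no permitted variant is consistent.

\claim{2}{$\Pi$ has treewidth at most $k+O(1)$.}
We maintain a tree decomposition of the gadget's incidence graph, with the counters as vertices, in which one bag holds the entry and the open counters. For $G_\Phi$, deleting these vertices and the two disjunctive rules leaves a forest.

For an amplifier, create one bag per node. It contains the constantly many atoms, rules, and body literals introduced for that node and for its parent. Arrange these bags like the tree, and attach the decompositions of the copies at the leaves. Add to all the new bags the at most $k+1$ counters involved, the atom $m$, and the new entry with its disjunctive rule. The bags of the copies are not enlarged, so the width does not grow with the number of steps. Passing from the gadget to $\Pi$ adds a constant.

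\smallskip
Even with unary weights, $\Pi$ can be built in time $2^{O(H\log H\log Z)}\size\Phi^{O(1)}$. Since $H=O(\nu^{1/(k-1)}\log\nu)$, this is $2^{O(\nu^\delta)}\size\Phi^{O(1)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Fichte, Hecher, Morak, and Woltran~\cite{FHMW17} gave an exact algorithm for programs with disjunction and weight rules of bounded incidence treewidth. Its running time is exponential in the numerical value of the weights. Theorem~\ref{thm:np} shows that a superpolynomial dependence is necessary unless P${}={}$NP, in contrast to the case without disjunction~\cite{PRSW14}. In Theorem~\ref{thm:main}, the precision takes the place of the weights as a parameter.

Szeider~\cite{Sze11} proved that MSO problems with local cardinality constraints on free variables can be solved in polynomial time for fixed treewidth; see~\cite{KKMT19} for extensions. He also showed that constraints on quantified variables lead to NP-hardness, and Theorem~\ref{thm:np} is a counterpart of that result for programs. Theorem~\ref{thm:meta} recovers tractability, in approximate form, for one universal block.

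Lampis~\cite{Lam14} developed the rounding of partial sums into a general method for problems that are W[1]-hard in the treewidth. His examples include the orientation problem from which the W[1]-hardness in~\cite{PRSW14} is derived. Our treatment of the outer tests is his method on a balanced decomposition.

The closest earlier result is the approximation meta-theorem of Dreier, Ganian, and Hamm~\cite{DGH23}. It allows one weight term per block to involve universally quantified sets. This suffices to say that no single constraint is violated. The minimality of an answer set is a different kind of condition: it says that no smaller set meets many constraints \emph{simultaneously}. In a logic with global weight terms only, expressing this directly takes a third quantifier block, which names the violated constraint. Their algorithm is polynomial in $1/\eps$, has multiplicative error, and covers clique-width, so neither theorem contains the other. They also prove that multiplicative approximation becomes W[1]-hard with two comparisons on universally quantified sets. Theorem~\ref{thm:relative} concerns a setting in which the universal side faces only upper limits given by fixed numbers, and it gives evidence against polynomial time at a fixed treewidth.

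Several ingredients of Section~\ref{sec:summaries} are classical. The clusters are those of top trees~\cite{AHLT05}. The rounding of a vertex solution in Step~3 is the Shapley--Folkman argument~\cite{Sta69}, which is also used in approximation schemes for multidimensional knapsack~\cite{FC84}. The new point is the division into inherited and fresh counters. Inherited counters pass through the rounding as part of the objective and suffer no coarse error. Because they form a prefix, the number of objectives stays bounded at every depth.

\section{Conclusion}\label{sec:conclusion}

We have shown that disjunctive programs with binary weights and bounded treewidth can be solved in almost linear time, if the bounds of each constraint may move by a fixed fraction of the smaller of its upper bound and its attained weight. The two hardness results indicate that the running time cannot be polynomial in $1/\eps$, and that the error of a lower bound cannot be measured against that bound alone.

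The function $f$ produced by our proof is very large, since the algorithm enumerates all small summaries. A practical version would have to generate inequalities on demand. We also leave open whether a result like Theorem~\ref{thm:meta} holds with tests on three or more alternating blocks of set variables, when each error is measured against the total weight of the test.

\end{document}
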